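# Completely Uncoupled Finite Automata Cannot Guarantee Pure Nash Equilibrium in Generic Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In completely uncoupled dynamics, a player sees only her own actions and the payoffs she receives. Babichenko proved that, in this model, finite automata cannot make the frequency of pure Nash equilibria tend to 1 almost surely in almost every game that has such an equilibrium. We give a short pigeonhole proof of his theorem. We show the following.

1. Fix any action profile set with at least two profiles, and one completely uncoupled finite automaton for each player. These automata fail on a non-null set of games in which every player has a strictly dominant action. This contains Babichenko's theorem, and it needs neither two identical players nor two sizes of game.

2. When two players have the same action set, with at least two actions, and both sizes of game are retained, a separate short argument covers automata that can store finitely many exact payoffs. It also covers unrestricted memory, if equilibria must be played from some period on. This argument is a streamlined form of Babichenko's.

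## 1 Introduction

A learning rule is *uncoupled* if it does not use the payoff functions of the other players. Hart and Mas-Colell [6] showed that uncoupled rules with finite memory can reach a pure Nash equilibrium almost surely whenever one exists.

A *completely uncoupled* rule uses only the player's own past actions and realized payoffs. Such rules can still approach equilibrium in weaker senses. Examples are the regret testing of Foster and Young [4], its extension to generic games with many players by Germano and Lugosi [5], and Young's learning by trial and error [10].

The main theorem of Babichenko [1, Theorem 1] sets a limit to these results: no completely uncoupled rule implemented by finite automata leads to a pure Nash equilibrium in every generic game that has one. The journal version [2] has a related result, also described in [9], which allows any memory but asks for almost sure convergence of the play itself. We know of no proofs other than Babichenko's, and our comparison is with the text of [1].

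The proof in [1] starts with games of $n-1$ players. It finds a history after which play is frozen, and then a positive measure set of games that share this history. It duplicates a player, and proves that a fibre product of this set with itself has positive measure. Finally it designs the payoffs at the profiles where the two copies disagree, and replays the history in the resulting $n$-player games. This raises two questions.

1. Is the duplicated player needed for the theorem?
2. Where duplication is used, can the argument be made shorter?

Our answers are as follows.

1. It is not needed (Theorem 1). Colour each real number by the set of transitions that the automata can make on receiving it as a payoff. There are finitely many colours, so some colour contains a non-null set of low payoffs and a non-null set of high payoffs. All games built from these payoffs have the same transition graph, so a single action profile recurs in all of them. Yet the high payoffs can be placed so that a different profile is the only equilibrium. None of the constructions listed above is required. The only fact used about the dynamics is an elementary property of finite Markov chains, which we prove.

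2. It can (Theorem 3). The colouring argument uses payoffs that may be very close to each other, and it does not apply to players who can store real numbers. We treat well-separated payoffs and larger memories by a short form of the duplication argument. The proof of Theorem 1 is independent of this part.

Several ingredients come from earlier work. Babichenko [1] uses the Markov chain of memory states and games with dominant actions. He also remarks that an automaton cannot store a real number, and for that reason restricts his positive finite memory results to well-separated payoffs. Our contribution is to show that this limitation alone proves the negative result, even for randomizing automata.

That almost sure properties of a finite random system depend only on its transition graph is classical; see Hart, Sharir and Pnueli [7]. Cover and Hellman [3] studied the limits of a finite automaton that must choose the better of two noisy actions. In Theorem 3, the duplication and the reward for disagreement are Babichenko's ideas. Similar symmetry arguments are used for anonymous networks of unknown size [8]. The factorization in that proof is the familiar rectangle property of communication protocols.

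Section 2 gives the model, Section 3 states the results, and Section 4 proves them. The positive results of [1], including those on $\varepsilon$-equilibria, are not treated here.

## 2 The Model

We use the model of [1].

### 2.1 The Game

Each player $i=1,\dots,n$ has a finite nonempty action set $A^i$. Put $A=A^1\times\dots\times A^n$ and $A^{-1}=A^2\times\dots\times A^n$. We allow games with one player, so that $A^{-1}$ is an action profile set also when $n=2$.

Fix a bound $M>0$. A *game on $A$* is a tuple $u=(u^1,\dots,u^n)$ of functions $u^i:A\to[-M,M]$. A *pure Nash equilibrium* is a profile at which no player gains by changing only her own action.

### 2.2 The Dynamic Setup

The game is played in periods $t=1,2,\dots$, and $a(t)$ denotes the profile played in period $t$. Player $i$ observes only $a^i(t)$ and $u^i(a(t))$. A *completely uncoupled strategy* $f^i$ assigns a mixed action to each finite sequence of such observations. The players randomize independently.

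A strategy profile $f$ *leads to a pure Nash equilibrium* in $u$ if, with probability 1,

$$\frac1t\,\#\{t'\le t:\ a(t')\text{ is a pure Nash equilibrium of }u\}\longrightarrow 1 .$$

### 2.3 Strategy Mappings

A *completely uncoupled mapping* $\varphi$ assigns a completely uncoupled strategy to each action set. In a game on $A$, player $i$ uses $f^i=\varphi(A^i)$.

A strategy has *finite memory* if a finite automaton implements it. The automaton of player $i$ consists of:

- a finite set of states $S^i$, with an initial distribution;
- an action $\alpha^i(s)\in A^i$ for each state $s$;
- for each state $s$ and payoff $r$, a distribution $\tau^i(\,\cdot\mid s,r)$ of the next state.

The dependence on $r$ is arbitrary. Automata that play mixed actions are included: enlarge the state so that it also records the action drawn.

In a game $u$, the joint state is a Markov chain on $S=S^1\times\dots\times S^n$. In state $s$ the profile $\alpha(s)=(\alpha^i(s^i))_i$ is played, and the chain moves to $\tilde s$ with probability

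$$\prod_{i=1}^n\tau^i\big(\tilde s^i\mid s^i,\ u^i(\alpha(s))\big). \tag{1}$$

The *graph* of a finite Markov chain has an edge for each transition of positive probability. Let $R(s)$ be the set of states to which a path leads from $s$, including $s$ itself. A state $s$ is *reachable* if a path leads to it from the support of the initial distribution. It is *recurrent* if $s\in R(\tilde s)$ for every $\tilde s\in R(s)$.

### 2.4 Genericity

The games on $A$ form a cube in $\mathbb R^{n|A|}$, with Lebesgue measure. Strategies lead to a pure Nash equilibrium *in every generic game on $A$* if they do so in almost every game on $A$ that has one.

A set is *non-null* if it is not contained in a set of measure zero. It need not be measurable. We use two basic facts.

- If countably many sets cover a non-null set, then one of them is non-null.
- A finite product of non-null sets is non-null. Indeed, suppose that $E$ is non-null and that $E\times F$ lies in a set $Z$ of measure zero. By Fubini's theorem, the section of $Z$ at some point of $E$ has measure zero, and this section contains $F$.

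## 3 Pure Nash Equilibrium

### 3.1 Finite Memory Strategies

**Theorem 1.** *Let $A$ be an action profile set with $|A|\ge2$, and let $f$ be any profile of completely uncoupled finite memory strategies on $A$. Then there is a non-null set of games on $A$ in which every player has a strictly dominant action and $f$ does not lead to a pure Nash equilibrium.*

Taking $f^i=\varphi(A^i)$ gives Theorem 1 and Corollary 2 of [1].

**Corollary 2 (Babichenko).** *Let $A^1=A^2$ and $|A|\ge2$. No completely uncoupled mapping into finite memory strategies leads to a pure Nash equilibrium both in every generic game on $A$ and in every generic game on $A^{-1}$. In particular, no such mapping succeeds in every generic game on all action profile sets.*

The condition $|A|\ge 2$ is implicit in [1]: if there is only one profile, it is an equilibrium and it is always played.

In Theorem 1 the automata may be designed with knowledge of $A$, of $n$, and of each player's index. Theorems 4 and 6 of [1] show that finite automata succeed when the action sets are distinct, or when the players know $n$ or their indices, provided that the game lies in

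$$DP_{A,\delta}=\{u:\ |u^i(a)-u^i(a')|>\delta\ \text{ for all } i \text{ and all } a\ne a'\}$$

for a given $\delta>0$. By Theorem 1, this restriction cannot be replaced by genericity.

### 3.2 Infinite Memory Strategies

The next theorem makes no assumption on memory. It is not needed for Corollary 2.

**Theorem 3.** *Let $A^1=A^2$ and $|A^1|\ge2$. There is $\delta>0$, depending only on $A$ and $M$, such that no completely uncoupled mapping has both of the following properties.*

*(a) In almost every game in $DP_{A^{-1},\delta}$ that has a unique pure Nash equilibrium, the play is eventually constant with positive probability.*

*(b) The mapping leads to a pure Nash equilibrium in almost every game in $DP_{A,\delta}$ that has one.*

Consider also automata with infinite state sets, whose initial and transition distributions have finite support. Call them *finite in each game* if only finitely many joint states are reachable in any fixed game. Finite automata are an example. So are finite automata with finitely many extra registers, each of which holds an observed payoff exactly.

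**Corollary 4.** *Let $A$ and $\delta$ be as in Theorem 3. Consider the games on $A$ and on $A^{-1}$ that have a pure Nash equilibrium.*

*(i) No completely uncoupled mapping into automata that are finite in each game leads to a pure Nash equilibrium in almost all these games, of both sizes.*

*(ii) No completely uncoupled mapping ensures, in almost all these games of both sizes, that with probability 1 only pure Nash equilibria are played from some period on.*

*Both statements remain true if the games are restricted to $DP_{A,\delta}$ and $DP_{A^{-1},\delta}$.*

Part (i) gives Claim 10 of [1] for all sufficiently small $\delta$. Some bound on $\delta$ is necessary, since these classes are empty when $\delta$ is large. Part (ii) gives the result of [2] mentioned in the introduction.

## 4 Proofs

**Proof of Theorem 1.** Define the *colour* of a number $r\in[-M,M]$ to be the set

$$\{(i,s,\tilde s):\ 1\le i\le n,\ \ s,\tilde s\in S^i,\ \ \tau^i(\tilde s\mid s,r)>0\}.$$

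The number $K$ of colours is finite. Cut $[-M,M]$ into $K+1$ disjoint intervals of positive length. Each interval has a non-null subset of a single colour, and two of these subsets have the same colour. Call the lower one $L$ and the higher one $H$.

Consider the games all of whose payoffs lie in $L\cup H$. Whether a factor in (1) is positive depends on the payoff only through its colour. So the Markov chains of all these games have the same graph, as well as the same initial distribution. They therefore have the same reachable recurrent states. By Lemma 5 below, there is such a state $s^*$, and in each of these games there is positive probability that the frequency of the profile $\alpha(s^*)$ does not tend to 0.

Choose a profile $b\neq\alpha(s^*)$, and take the games $u$ such that, for all $i$ and $a$,

$$u^i(a)\in H\ \text{ if } a^i=b^i,\qquad u^i(a)\in L\ \text{ if } a^i\ne b^i .$$

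They form a product of copies of $L$ and $H$, which is non-null. In each of them $b^i$ is strictly dominant for every player $i$, so $b$ is the only pure Nash equilibrium. Thus $\alpha(s^*)$ is not an equilibrium, and $f$ does not lead to a pure Nash equilibrium in any of these games. ∎

The lemma is standard, and we prove it for completeness.

**Lemma 5.** *A finite Markov chain has a reachable recurrent state. For every such state $s$, there is positive probability that the frequency of visits to $s$ does not tend to 0.*

**Proof.** Choose a reachable $s$ with $|R(s)|$ minimal. If $\tilde s\in R(s)$, then $\tilde s$ is reachable and $R(\tilde s)\subseteq R(s)$. By minimality the two sets are equal, so $s\in R(\tilde s)$. Hence $s$ is recurrent.

Now let $s$ be any reachable recurrent state. Let $m$ be the number of states and $p$ the least positive transition probability. At some time $t_0$ the chain is at $s$ with probability $q>0$. On this event it stays in $R(s)$, and from every state of $R(s)$ a path of fewer than $m$ steps leads to $s$. So each block of $m$ consecutive periods after $t_0$ contains a visit to $s$ with probability at least $qp^m$. The expected frequency of visits therefore has lower limit at least $qp^m/m>0$. By bounded convergence, the frequency cannot tend to 0 almost surely. ∎

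This completes the proof of the main theorem. The remaining proofs concern only Section 3.2.

**Proof of Theorem 3.** Choose the unit of payoff so that $M=4$. Fix $e\in A$ with $e^1=e^2$. Choose pairwise disjoint closed intervals $J_a\subset[0,\tfrac12]$ of positive length, one for each $a\in A$. Let $\delta\in(0,\tfrac12)$ be smaller than the distance between any two of them. Let $Q$ be the box of games such that, for all $i$ and $a$,

$$u^i(a)\ \in\ \mathbf 1[a^i=e^i]+2\cdot\mathbf 1[a^1\neq a^2]+J_a .$$

Then $Q\subset DP_{A,\delta}$.

No game in $Q$ has an equilibrium on the diagonal $D=\{a:a^1=a^2\}$, because player 1 gains by leaving $D$. But every game in $Q$ has a pure Nash equilibrium. Let each $i\ne1$ play $e^i$, and let player 1 play a best reply. This profile is off $D$, so each $i\neq1$ gets at least $3$, and would get at most $\tfrac52$ by deviating.

Write a game in $Q$ as $(x,y,w,z)$. Here $x$ and $y$ are the payoffs of players 1 and 2 on $D$, $w$ lists the payoffs of the other players on $D$, and $z$ lists all payoffs off $D$. Both $x$ and $y$ range over the same box $X$. Identify $D$ with $A^{-1}$ by deleting the first coordinate. Then $(x,w)$ is a game in $DP_{A^{-1},\delta}$, with $x$ as the payoff function of player 2. Each $e^i$ is strictly dominant in it, so it has a unique pure Nash equilibrium.

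Suppose that a mapping $\varphi$ satisfies (a) and (b). By Fubini's theorem, we can fix $w$ and $z$ so that:

- for almost every $x\in X$, the play in $(x,w)$ is eventually constant with positive probability;
- for almost every $(x,y)\in X\times X$, $\varphi$ leads to a pure Nash equilibrium in $(x,y,w,z)$.

There are only countably many eventually constant sequences in $D$. So, for almost every $x$, one of them has positive probability in $(x,w)$. Hence a single sequence $\omega=(\omega(1),\omega(2),\dots)$ has positive probability in $(x,w)$ for all $x$ in a non-null set $E\subseteq X$.

For a payoff function $v$ on $D$, put

$$p^i(v)=\prod_{t\ge1} f^i\Big(\big(\omega^i(t'),\,v(\omega(t'))\big)_{t'<t}\Big)\big(\omega^i(t)\big),\qquad f^i=\varphi(A^i).$$

The $t$-th factor is the probability that player $i$ follows $\omega$ in period $t$, given that the play has followed $\omega$ so far. The probability of $\omega$ in a game is the product of these numbers over its players. Players 1 and 2 have the same strategy and the same actions along $\omega$, so $p^1=p^2$. Call this function $p$, and let $q=\prod_{i\ge3}p^i(w^i)$. Then

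$$\Pr\nolimits_{(x,w)}(\omega)=p(x)\,q,\qquad \Pr\nolimits_{(x,y,w,z)}(\omega)=p(x)\,p(y)\,q .$$

By the first formula, $q>0$ and $p>0$ on $E$. By the second, for every $(x,y)\in E\times E$ the play in $(x,y,w,z)$ has positive probability of staying forever in $D$, where there is no equilibrium. Since $E\times E$ is non-null, this contradicts the choice of $w$ and $z$. ∎

**Proof of Corollary 4.** It suffices to treat the restricted classes. A mapping with the property excluded in (i) or in (ii) satisfies (b). We show that it also satisfies (a), contrary to Theorem 3. Take a game on $A^{-1}$ with a unique pure Nash equilibrium $b$, in which the mapping succeeds.

In case (i), Lemma 5 shows that $b$ is played in every reachable recurrent state. With positive probability the chain reaches such a state $s$. From then on it stays in $R(s)$, all of whose states are reachable and recurrent, so the play is constant.

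In case (ii), the play is almost surely equal to $b$ from some period on. ∎
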